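# The Exact Worst-Case Escape Threshold under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon's escape theorem says that the kernel of a Gaussian $n\times d$ matrix misses a set $T\subseteq S^{d-1}$ once $n$ exceeds the squared Gaussian width $w(T)^2$. We find the exact replacement for this threshold when the rows are i.i.d. and isotropic, and all that is known about them is that every marginal has kurtosis at most $\kappa$. The coordinates may be arbitrarily dependent, and $T$ is arbitrary. For $w(T)^2\approx\rho d$, the worst-case number of rows is $(\delta_*(\rho,\kappa)+o(1))d$, where $\delta_*$ is a two-regime map given in closed form for every $\rho\in(0,1]$ and $\kappa\ge3$. The optimal constant in Gordon's inequality is the square root of
$$B(\kappa)=\frac{\kappa+\sqrt3+\sqrt{(\kappa-1)(\kappa-3)}}{3+\sqrt3},$$
and the worst-case smallest singular value is $(\sqrt n-\sqrt{\kappa d/3})_+$ to leading order. Each bound is matched by an explicit distribution. At $\kappa=3$ no design is worse than the Gaussian one, so rows of four-wise independent signs reach the Gaussian threshold for every convex recovery problem in the proportional regime.

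## 1 Introduction

For Gaussian measurements, one number decides whether a set is seen. Let $\mathbf X$ be an $n\times d$ matrix, let $T\subseteq S^{d-1}$, and put
$$s(T)=\inf_{u\in T}|\mathbf Xu|,\qquad w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle,\qquad g\sim N(0,I_d).$$
If $\mathbf X$ is standard Gaussian, then $s(T)\ge\sqrt n-w(T)$ up to bounded fluctuations (Gordon, 1988). For convex cones the resulting threshold $n\approx w(T)^2$ is exact, and it locates the phase transitions of sparse and low-rank recovery (Chandrasekaran et al., 2012; Amelunxen et al., 2014).

Heavy-tailed statistics replaces Gaussianity by a fourth-moment bound. The rows are then drawn from a law in
$$\mathcal C_d(\kappa)=\bigl\{X\in\mathbb R^d:\ \mathbb EXX^\top=I,\quad \mathbb E\langle X,u\rangle^4\le\kappa|u|^4\ \text{ for all }u\bigr\}.$$
Li, Han, Jiang and Gao (2026) computed the worst-case tail of one observation in one fixed direction under bounded kurtosis, and proposed multivariate problems as a next step. In applications the hypothesis is used on $n$ observations and exponentially many directions at once. This leads to the question:

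> *exactly how many rows guarantee $s(T)>0$ for every $X\in\mathcal C_d(\kappa)$ and every $T$ of a given width?*

**The map.** Let $w(T)^2\approx\rho d$, and set
$$\alpha=\rho+(3-\sqrt3)(1-\rho),\qquad \kappa_c(\rho)=2+\frac{\alpha+\rho}{2\sqrt{\alpha\rho}}.$$
The answer is $n\approx\delta_*d$, with two regimes.

- **Regime I (coupling), $3\le\kappa\le\kappa_c(\rho)$:**
$$\delta_*(\rho,\kappa)=\frac{\rho B(\kappa)}{1-\rho+\rho B(\kappa)}.\tag{1.1}$$
The worst design couples one three-valued coordinate to the common variance of all the others.
- **Regime II (erasure), $\kappa\ge\kappa_c(\rho)$:**
$$\delta_*(\rho,\kappa)=\frac{4\kappa\rho}{\bigl((\sqrt3+1)\sqrt\alpha+(\sqrt3-1)\sqrt\rho\bigr)^2}.\tag{1.2}$$
The worst design keeps the shape it had at $\kappa_c(\rho)$ and uses the remaining kurtosis to erase rows.

| work | rows | conclusion | $n/d$ at $(\rho,\kappa)=(\frac14,6)$ |
|---|---|---|---|
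| Gordon (1988) | Gaussian | $n\approx w(T)^2$ suffices | $0.25$ |
| Oymak and Tropp (2018) | independent entries | the Gaussian threshold | $0.25$ |
| Koltchinskii and Mendelson (2015); Tropp (2015) | small-ball condition | a width that depends on $X$, up to constants | not determined |
| Oliveira (2016); Yaskov (2015) | $\mathcal C_d(\kappa)$ | $n\ge C\kappa d$ for the whole sphere | not determined |
| **this paper** | $\mathcal C_d(\kappa)$ | exact worst case for all $(\rho,\kappa)$ | $\mathbf{0.531\ldots}$ |

*Table 1. The nearest results. Each entry refers to the class in its own row.*

**Three consequences.** First, Gordon's inequality survives in the form $s(T)\ge\sqrt n-\sqrt{B(\kappa)}\,w(T)-o(\sqrt n)$, and $B(\kappa)$ cannot be lowered. Second, on the whole sphere the constant improves to $\kappa/3$, which gives the exact worst case of the lower Bai–Yin edge. Third, $\delta_*(\rho,3)=\rho$: an upper bound on fourth moments at the Gaussian level already yields the Gaussian guarantee on every set.

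**The method.** We reduce the question to a moment problem in which the dimension does not appear. That problem is solved by a polynomial certificate and a matching extremal law, the classical format that Li et al. also use.

**Related work.** Universality of the Gaussian threshold was observed by Donoho and Tanner (2009). Oymak and Tropp (2018) proved it on general sets for independent entries. Abbasi et al. (2019) allow dependent entries under concentration assumptions, as do Chafaï and Tikhomirov (2018) for the spectral edges. Such assumptions exclude our extremal designs when $\kappa>3$. That random row lengths break universality is known from elliptical models (El Karoui, 2018). Fu et al. (2026) show that isotropy and a small-ball condition do not give control by Gaussian width. We know of no earlier sharp threshold for the class $\mathcal C_d(\kappa)$.

One step of our reduction replaces the design locally by a conditionally Gaussian one. Gaussian and Gaussian-mixture replacements were proved under pointwise normality hypotheses by Montanari and Saeed (2022), whose polynomial approximation of Gibbs averages we use, and by Dandi et al. (2023). The idea of retaining a non-Gaussian component appears in Wen et al. (2025) and Yaakoubi et al. (2026). The version needed here is proved in full. It borrows the regularity argument of Frieze and Kannan (1999), Gaussian smoothing in the spirit of Latała (2006) and Oliveira (2016), and Eldan's (2018) idea of measuring a set of gradients by its Gaussian width. The blockwise use of Gordon's comparison follows Akhtiamov et al. (2024).

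**Contributions.**

- **(Complete map.)** Theorem 3.1 gives the worst-case escape threshold, with extremal designs.
- **(Sharp constants.)** Theorems 3.2 and 3.3 give the optimal forms of Gordon's inequality and of the lower spectral edge.
- **(Necessary scale.)** Proposition 3.4 shows that width fails to govern escape when $\log d\ll n\ll d/\log d$, even at $\kappa=3$.
- **(Applications.)** Section 5 treats convex recovery and designs with limited independence.

**Organization.** Section 2 defines the moment problem, Section 3 states the results, and Section 4 describes the reduction. Sections 5 and 6 contain applications and discussion. Appendix A lists the external facts, Appendix B contains the proofs, and Appendix C works one instance.

## 2 Setup: designs, sets, and profiles

**The class and the limit.** Averaging over the sphere shows that $\mathcal C_d(\kappa)$ is empty unless $\kappa\ge3d/(d+2)$. So $\kappa\ge3$ is the full range in high dimension. We do not require $X$ to be centered.

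**Assumption 2.1.** The numbers $\kappa\ge3$, $\rho\in(0,1]$ and $\delta\in(0,\infty)$ are fixed, and $d\to\infty$ with $n/d\to\delta$. The rows $X_1,\dots,X_n$ of $\mathbf X$ are independent copies of $X\in\mathcal C_d(\kappa)$. The set $T\subseteq S^{d-1}$ is deterministic and nonempty, with $\limsup w(T)^2/d\le\rho$.

The set may depend on the law of $X$. We may take it closed, since this changes neither $s(T)$ nor $w(T)$. *With overwhelming probability* means with probability at least $1-e^{-cn}$ for all large $d$, where $c>0$ depends only on the fixed parameters.

**Definition 2.2 (Profile).** A *profile* consists of finitely many numbers $f_j,\mu_j>0$ with $\sum_jf_j\le1$, and jointly distributed random variables $y,W_j\ge0$, such that:

- **(P1)** $\mathbb EW_j=1$ for each $j$, and $\mathbb Ey+\sum_jf_j\mu_j^2=1$.
- **(P2)** $\mathbb E[y^2+6yZ+3Z^2]\le\kappa(\mathbb Ey+\mathbb EZ)^2$ for every nonnegative linear combination $Z$ of the $W_j$.

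Write
$$V=y+\sum_jf_j\mu_j^2W_j,\qquad H=\sum_jf_j\mu_jW_j,\qquad R=\mathbb EH.$$
By Cauchy–Schwarz, $R\le1$. The *value* of the profile is
$$\Phi=\sup_{c>0}\Bigl\{\mathbb E\frac{V}{1+cH}-\frac{R}{\delta c}\Bigr\}.\tag{2.1}$$
The family of indices $j$ may be empty, in which case $R=0$ and $\Phi=1$.

To interpret this, picture blocks of $f_jd$ Gaussian coordinates with random variances $W_j$. The vectors in $T$ have entries of size $\mu_j/\sqrt d$ on block $j$, so $w(T)\approx R\sqrt d$. They also share a fixed component whose squared marginal is $y$. Condition (P2) is the kurtosis bound for such a design.

**Notation.** Put $q=3-\sqrt3$ and
$$\tau_\kappa=\sqrt{\frac{\kappa-3}{\kappa-1}},\qquad \tau_\rho=\frac{\sqrt\alpha-\sqrt\rho}{\sqrt\alpha+\sqrt\rho}.$$
With $\tau=\tau_\kappa$, substitution gives
$$\kappa=\frac{3-\tau^2}{1-\tau^2},\qquad B(\kappa)=\frac{\sqrt3-\tau}{\sqrt3(1-\tau)},\qquad \frac{\kappa}{B(\kappa)}=\frac{\sqrt3(\sqrt3+\tau)}{1+\tau}\in[2,3].\tag{2.2}$$
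Also, $\kappa\le\kappa_c(\rho)$ if and only if $\tau_\kappa\le\tau_\rho$.

For $u\in\mathbb R^d$ write $u=(u_1,u')$. The cap $T_\rho=\{u\in S^{d-1}:u_1\ge\sqrt{1-\rho}\}$ has width $\sqrt{\rho d}+O(1)$. We call $X\in\mathcal C_d(\kappa)$ *certifiable* if $\kappa|u|^4-\mathbb E\langle X,u\rangle^4$ is a sum of squares of polynomials in $u$.

## 3 Main results

Assumption 2.1 is in force in Sections 3.1 and 3.2. Full proofs are in Appendix B.

### 3.1 The escape map

**Theorem 3.1 (The exact escape threshold).** *Let $\delta_*$ be given by (1.1) and (1.2).*

1. *If $\delta>\delta_*(\rho,\kappa)$, there is $c=c(\kappa,\rho,\delta)>0$ such that $s(T)\ge c\sqrt n$ with overwhelming probability.*
2. *If $\delta<\delta_*(\rho,\kappa)$, there is a symmetric certifiable $X\in\mathcal C_d(\kappa)$ for which $\ker\mathbf X$ meets the interior of the cap $T_\rho$ with probability tending to one.*

*Proof sketch.* Theorem 4.1 bounds $s(T)^2/n$ below by the least value of a profile. Positivity of that value comes down to a lower bound on $\mathbb E[V/W]$, where $W=H/R$. Hölder's inequality compresses all the blocks into one extra variable, and a cubic identity then gives the bound. The witness for part 2 is $X=(\xi,\sqrt W g)$, with $\xi$ three-valued and $W$ affine in $\xi^2$. In Regime II it is also erased at random. ∎

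**Reading the map.**

- *A small excess kurtosis has a large effect.* For fixed $\rho<1$, as $\kappa\downarrow3$,
$$\delta_*=\rho+\rho(1-\rho)\frac{\sqrt{2(\kappa-3)}}{3+\sqrt3}+O(\kappa-3).$$
- *The obvious candidate is not extremal.* Keeping each Gaussian row with probability $3/\kappa$ gives the threshold $\kappa\rho/3$. The ratio of $\delta_*$ to this quantity tends to $3-\sqrt3$ as $\rho\to0$ and $\kappa\to\infty$.
- *Certifiability does not help.* The map is unchanged if one assumes a symmetric design, a degree-four certificate of its kurtosis bound, and a spherically convex $T$.

### 3.2 Gordon's inequality and the spectral edge

**Theorem 3.2 (The sharp Gordon constant).** *For every $\eta>0$, with overwhelming probability,*
$$\frac{s(T)}{\sqrt n}\ge1-\sqrt{B(\kappa)\rho/\delta}-\eta.$$
*For $\delta<1$, some $X\in\mathcal C_d(\kappa)$ satisfies*
$$\frac{s(T_\rho)}{\sqrt n}\le\Bigl(1-\sqrt{(1-\delta)B(\kappa)\rho/\delta}\Bigr)_++o_{\mathbb P}(1).$$
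*Thus the lower bound is attained as $\delta\to0$, at every fixed ratio $\rho/\delta$.*

**Theorem 3.3 (The worst-case lower edge).** *For every $\eta>0$, with overwhelming probability,*
$$\lambda_{\min}\Bigl(\frac1n\sum_iX_iX_i^\top\Bigr)\ge\Bigl(1-\sqrt{\frac{\kappa}{3\delta}}\Bigr)_+^2-\eta.$$
*For some $X\in\mathcal C_d(\kappa)$, the eigenvalue converges in probability to $(1-\sqrt{\kappa/(3\delta)})_+^2$.*

### 3.3 The proportional scale

The restriction to $n$ of order $d$ is necessary up to a logarithm.

**Proposition 3.4.** *For $1\le n<d$ there are $X\in\mathcal C_d(3)$ and $T\subseteq S^{d-1}$ such that $\ker\mathbf X$ always meets $T$, while $w(T)^2\le C(1+n^2/d)\log d$. In particular, $w(T)^2=o(n)$ when $\log d\ll n\ll d/\log d$.*

## 4 The reduction: from matrices to profiles

Let $\Phi_*$ be the infimum of $\Phi$ over all profiles with $R^2\le\rho$.

**Theorem 4.1 (Reduction).** *Under Assumption 2.1, for every $\eta>0$, we have $s(T)^2/n\ge\Phi_*-\eta$ with overwhelming probability.*

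**The design.** The fourth-moment bound lets us split the sample space into a few classes on which all quadratic forms concentrate. The unit ball then splits into $e^{o(d)}$ cells. On a cell with center $m$, the increments $\langle X,u-m\rangle$ may be replaced by those of a Gaussian mixture. The marginal $\langle X,m\rangle$ is kept as it is.

**The set.** Gordon's comparison leaves a Gaussian width with respect to a non-identity covariance. We bound it through the cross-covariance of a Gaussian vector and its maximizer in $T$. This replaces $T$ by a positive semidefinite matrix $M$ whose trace is at most $w(T)$ and whose square is dominated by a second-moment matrix of $T$. The eigenspaces of $M$ become the blocks of a profile. The constraint on $M^2$ is what produces the nonlinear dependence on $\rho$.

## 5 Applications

**Convex recovery.** Let $F:\mathbb R^d\to\mathbb R$ be convex and let $x_0\in\mathbb R^d$. Let $T$ consist of the unit vectors in the cone generated by $\{x-x_0:F(x)\le F(x_0)\}$. Given $Y=\mathbf Xx_0+e$ with $|e|\le\varepsilon$, let $\hat x$ minimize $F$ subject to $|\mathbf Xx-Y|\le\varepsilon$.

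**Corollary 5.1.** *Under Assumption 2.1, if $\delta>\delta_*(\rho,\kappa)$, then with overwhelming probability $|\hat x-x_0|\le2\varepsilon/(c\sqrt n)$ for all such $e$ and $\varepsilon$. If $\rho<1$ and $\delta<\delta_*(\rho,\kappa)$, there are a norm $F$, a point $x_0$ and a design satisfying the assumption for which noiseless recovery fails with probability tending to one.*

*Proof.* The vector $\hat x-x_0$ lies in the cone and $|\mathbf X(\hat x-x_0)|\le2\varepsilon$, so Theorem 3.1(1) applies. For the converse take $F(x)=|x_1|+\sqrt{(1-\rho)/\rho}\,|x'|$ and $x_0=-e_1$. Then $T=T_\rho$, and Theorem 3.1(2) gives a strict descent direction in the kernel. ∎

**Limited independence.** A vector of four-wise independent unbiased signs has $\mathbb E\langle X,u\rangle^4=3|u|^4-2\sum_ju_j^4$. It therefore lies in $\mathcal C_d(3)$, and $\delta_*(\rho,3)=\rho$.

**Corollary 5.2.** *For i.i.d. rows of four-wise independent unbiased signs, recovery succeeds as in Corollary 5.1 whenever $\delta>\rho$.*

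Such a row needs only $O(\log d)$ random bits. For the $\ell_1$ norm, the Gaussian threshold reached here is the weak Donoho–Tanner curve (Amelunxen et al., 2014).

## 6 Discussion

**What the map says.** The class $\mathcal C_d(\kappa)$ contains discrete laws, algebraic designs and polynomial feature maps. On the proportional scale, none has a worse escape threshold than a Gaussian scale mixture with one exceptional coordinate. No set is harder than a cap of the same width.

**Limitations.** The results are asymptotic, and the proof gives no useful rate. The threshold is exact for the worst set of a given width, so a particular cone may need fewer rows. The worst-case size of $s(T)$ is identified for small caps and for the whole sphere. For intermediate widths we determine exactly when it is positive, and give only bounds on its size.

**Open directions.** (i) Find the worst-case value of $s(T)/\sqrt n$ for all $(\kappa,\rho,\delta)$. (ii) Decide whether $B(\kappa)$ governs the whole range $d/\log d\ll n\ll d$. (iii) Compute the map under a sixth-moment bound.

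# Appendix

## A External facts

**Fact A.1 (Gordon, 1985).** Let $\mathcal X_{u,v}$ and $\mathcal Y_{u,v}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\mathcal X_{u,v}\mathcal X_{\tilde u,\tilde v}\ge\mathbb E\mathcal Y_{u,v}\mathcal Y_{\tilde u,\tilde v}$ always, with equality when $u=\tilde u$. Then, for every continuous deterministic $\psi$,
$$\mathbb E\min_u\max_v(\mathcal X+\psi)\ge\mathbb E\min_u\max_v(\mathcal Y+\psi).$$

**Fact A.2 (Dual Sudakov; Pajor and Tomczak-Jaegermann, 1986).** For any seminorm on $\mathbb R^d$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|/\eta)^2)$ balls of radius $\eta$ in that seminorm.

**Fact A.3 (Gaussian matrices).** Let $\mathbf G$ be a standard Gaussian $n\times d$ matrix. If $n\le d$ and $e$ is a fixed unit vector, then $1/(e^\top(\mathbf G\mathbf G^\top)^{-1}e)\sim\chi^2_{d-n+1}$. If $n/d\to\delta$, then $\lambda_{\min}(\mathbf G^\top\mathbf G/n)\to(1-\delta^{-1/2})_+^2$ in probability (Bai and Yin, 1993).

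**Fact A.4 (Alon et al., 1986).** There are $d$ four-wise independent unbiased signs whose joint law is supported on at most $8d^2$ points.

We also use the textbook forms of the Gaussian Poincaré inequality, the Donsker–Varadhan inequality, McDiarmid's inequality and Sion's minimax theorem.

## B Deferred proofs

Sections B.1–B.3 prove Theorem 4.1. Section B.4 solves the moment problem, and Section B.5 constructs the witnesses.

### B.1 Classes and cells

**Lemma B.1 (Classes).** *For large $d$ there is a function $\omega=\omega(X)\in\{1,\dots,K\}$, with $K\le\log d$ and $p_k=\mathbb P(\omega=k)\ge(\log d)^{-2}$, such that the matrices $\Sigma_k=\mathbb E[XX^\top\mid\omega=k]$ satisfy*
$$\sup_{|h|\le1}\bigl\|\mathbb E[h(X)(XX^\top-\Sigma_\omega)]\bigr\|_F=o(\sqrt d).\tag{B.1}$$
*The supremum is over measurable complex functions. In particular, uniformly over orthogonal projections $P$,*
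$$\mathbb E\bigl||PX|^2-\operatorname{tr}(P\Sigma_\omega)\bigr|=o(d).\tag{B.2}$$

*Proof.* It suffices to treat real $h$. Let $X'$ be an independent copy of $X$ and put $\mathcal K=\langle X,X'\rangle^2/d$. Then $\mathbb E\mathcal K^2\le\kappa\,\mathbb E|X|^4/d^2\le\kappa^2$.

For a finite partition $\omega$, let $\mathcal K_\omega=\mathbb E[\mathcal K\mid\omega(X),\omega(X')]$ and $h_0=h-\mathbb E[h\mid\omega]$. Then
$$d^{-1}\|\mathbb E[h(XX^\top-\Sigma_\omega)]\|_F^2=d^{-1}\|\mathbb E[h_0XX^\top]\|_F^2=\mathbb E[h_0(X)h_0(X')(\mathcal K-\mathcal K_\omega)].$$
Call the supremum of this quantity $e(\omega)$. Since $|h_0|\le2$, bilinearity gives sign-valued functions $f,f'$ with $\mathbb E[f(X)f'(X')(\mathcal K-\mathcal K_\omega)]\ge e(\omega)/5$. Refining $\omega$ by $f$ and $f'$ multiplies the number of classes by at most four. It increases $\mathbb E\mathcal K_\omega^2$ by at least $e(\omega)^2/25$. Start from the trivial partition and refine $\lfloor\log_4\log d\rfloor$ times. As $\mathbb E\mathcal K_\omega^2\le\kappa^2$, one of the partitions has $e(\omega)=o(1)$.

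Now merge all classes of probability below $(\log d)^{-2}$ into the largest class. Their total mass is at most $1/\log d$, so $h_0$ changes by at most $2/\sqrt{\log d}$ in $L^2$. This preserves (B.1), because $d^{-1}\|\mathbb E[fXX^\top]\|_F^2\le\kappa\|f\|_2^2$ for every $f$.

For (B.2), take $h$ to be the sign of the difference and use $\|P\|_F\le\sqrt d$. ∎

Since $\mathbb E\Sigma_\omega=I$, and by the inequalities of Jensen and Minkowski,
$$\|\Sigma_k\|_{\rm op}\le\log^2d,\qquad \|\operatorname{tr}(N\Sigma_\omega)\|_{L^2}\le\sqrt\kappa\operatorname{tr}N\quad(N\succeq0).\tag{B.3}$$
Define $G=\Sigma_\omega^{1/2}g$, with $g$ independent of $X$. Then $\mathbb E\langle G,u\rangle^4\le3\kappa|u|^4$.

For $v\in\mathbb R^d$ and a complex function $h$ on the classes with $|h|\le1$, put
$$\Psi_h(v)=\mathbb E\bigl[h(\omega)(X-\mathrm i\Sigma_\omega v)e^{\mathrm i\langle X,v\rangle}\bigr],\qquad \|\Delta\|_{(L)}=\sup_{h,\ |v|\le L}|\Delta^\top\Psi_h(v)|.$$
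This seminorm measures the failure of Gaussian integration by parts in the direction $\Delta$.

**Lemma B.2.** *For each fixed $L$, $\mathbb E\|g\|_{(L)}=o(\sqrt d)$.*

*Proof.* For complex $f$, isotropy and (B.3) give $|\mathbb E[fX]|\le\|f\|_2$ and $|\mathbb E[f\Sigma_\omega v]|\le\sqrt\kappa|v|\|f\|_2$. Put $C_0=1+\sqrt\kappa L$. Then $|\Psi_h(v)|\le C_0$, and $\Psi_h(v)$ is $C_0$-Lipschitz in $h$ for the supremum norm.

Fix $\Lambda\ge1$ and let $\chi=\mathbf 1\{|X|^2\le\Lambda d\}$. Define $\Psi^0_h$ by inserting $\chi$ into the expectation. Then $|\Psi_h^0(v)|\le C_0$ and $|\Psi_h(v)-\Psi_h^0(v)|\le C_0/\sqrt\Lambda$.

*Step 1: $\Psi_h^0(v)$ can be recovered from a noisy copy of $v$.* Let $z\sim N(0,\nu I)$ with $\nu=\Lambda/d$, and set
$$\widetilde\Psi(x)=\mathbb E\bigl[\tilde h\,(X-\mathrm i\Sigma_\omega x)e^{\mathrm i\langle X,x\rangle}\bigr],\qquad \tilde h=h(\omega)\chi e^{\nu|X|^2/2}.$$
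Here $|\tilde h|\le e^{\Lambda^2}$. Gaussian integration gives
$$\mathbb E_z\widetilde\Psi(v+z)=\Psi_h^0(v)+\nu\,\mathbb E[h\chi\,\Sigma_\omega Xe^{\mathrm i\langle X,v\rangle}].$$
The last term has norm at most $\Lambda\log^2d/\sqrt d$. The Jacobian of $\widetilde\Psi$ at $x$ is
$$\mathrm i\,\mathbb E\bigl[\tilde he^{\mathrm i\langle X,x\rangle}(XX^\top-\Sigma_\omega)\bigr]+\sum_k(\Sigma_kx)\,\mathbb E\bigl[\mathbf 1_{\omega=k}\tilde he^{\mathrm i\langle X,x\rangle}X\bigr]^\top.$$
By (B.1) and (B.3), its Frobenius norm is at most $o(\sqrt d)+e^{\Lambda^2}|x|\log^3d$. The Poincaré inequality, whose constant is $\nu=\Lambda/d$, now gives
$$\mathbb E_z|\widetilde\Psi(v+z)-\Psi_h^0(v)|^2=o(1),$$
uniformly in $h$ and $|v|\le L$.

*Step 2: packing.* Fix $h$ and $\eta\in(0,1)$. Suppose that $\Psi_h^0(v_1),\dots,\Psi_h^0(v_N)$ are at mutual distance more than $2\eta$, where $|v_a|\le L$. The sets $E_a=\{x:|\widetilde\Psi(x)-\Psi_h^0(v_a)|\le\eta\}$ are disjoint. For large $d$, Step 1 and Cauchy–Schwarz give
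$$\tfrac14\le\mathbb P(v_a+z\in E_a)^2\le e^{L^2/\nu}\,\mathbb P(z\in E_a).$$
Hence $N\le4e^{L^2d/\Lambda}$.

The functions $h$ have an $\eta$-net of size $(3/\eta)^{2K}=e^{o(d)}$. So all the vectors $\Psi_h(v)$ lie within $O(\eta+\Lambda^{-1/2})$ of a set of $\exp(L^2d/\Lambda+o(d))$ vectors of norm at most $C_0$. The bound for a finite Gaussian maximum gives
$$\limsup_d\ \mathbb E\|g\|_{(L)}/\sqrt d\le C_{\kappa,L}(\eta+\Lambda^{-1/2}).$$
Let $\eta\to0$ and $\Lambda\to\infty$. ∎

Choose $L_d\to\infty$ so slowly that $\|\cdot\|_*=\|\cdot\|_{(L_d)}$ still satisfies $\mathbb E\|g\|_*=o(\sqrt d)$.

**Lemma B.3 (Cells).** *The unit ball is covered by $e^{o(d)}$ compact cells, each with a center $m$ of norm at most one. Uniformly over cells and over points $u,\tilde u$ of a cell,*
$$\|u-m\|_*=o(1),\qquad\max_k|(u-m)^\top\Sigma_km|=o(1),\qquad\max_k|u^\top\Sigma_ku-\tilde u^\top\Sigma_k\tilde u|=o(1).\tag{B.4}$$
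*Put $U(u)=\langle X,m\rangle+\langle G,u-m\rangle$. For each fixed bounded continuous $F:\mathbb R^r\to\mathbb R$, uniformly over cells and their points $u_1,\dots,u_r$,*
$$\mathbb EF(\langle X,u_1\rangle,\dots,\langle X,u_r\rangle)-\mathbb EF(U(u_1),\dots,U(u_r))=o(1).\tag{B.5}$$

*Proof.* By Fact A.2, the ball is a union of $e^{o(d)}$ compact convex sets of $\|\cdot\|_*$-diameter $o(1)$. Process each such set $D$ as follows, with $\eta=d^{-1/4}$.

Let $m$ and $r_D\le1$ be the center and radius of the smallest Euclidean ball containing $D$. By convexity, $m\in D$. Let $e_k$ be the unit vector along $\Sigma_km$, or zero if $\Sigma_km=0$. Declare
$$\{u\in D:|\langle u-m,e_k\rangle|\le\eta\text{ for all }k\}$$
a cell with center $m$. Recurse on the nonempty sets $D\cap\{\pm\langle u-m,e_k\rangle\ge\eta\}$. Each lies in a ball of squared radius $r_D^2-\eta^2$ about $m\pm\eta e_k$. The recursion therefore has depth at most $\sqrt d$ and creates at most $(2K)^{\sqrt d+1}=e^{o(d)}$ cells.

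Finally, subdivide each cell by locating every $u^\top\Sigma_ku$ in a closed interval of length $1/d$, keeping the same center. This costs a factor $e^{O(\log^2d)}$ and proves (B.4).

For (B.5), fix reals $s_1,\dots,s_r$. Put $s_0=\sum_as_a$, $\Delta=\sum_as_a(u_a-m)$ and $v_t=s_0m+t\Delta$. Let $f_k(t)=\mathbb E[e^{\mathrm i\langle X,v_t\rangle}\mid\omega=k]$ and $q_k=\Delta^\top\Sigma_k\Delta$. Differentiation gives
$$f_k'+tq_kf_k=\mathrm i\,\Delta^\top\mathbb E\bigl[(X-\mathrm i\Sigma_kv_t)e^{\mathrm i\langle X,v_t\rangle}\mid\omega=k\bigr]-s_0(\Delta^\top\Sigma_km)f_k.$$
Choosing $h$ to align the phases, we obtain, for $t\in[0,1]$ and large $d$,
$$\sum_kp_k|f_k'+tq_kf_k|\le\|\Delta\|_*+|s_0|\max_k|\Delta^\top\Sigma_km|=o(1).$$
Since $q_k\ge0$, the integrating factor $e^{t^2q_k/2}$ gives $\sum_kp_k|f_k(1)-e^{-q_k/2}f_k(0)|=o(1)$.

Thus the characteristic functions of the two vectors in (B.5) differ by $o(1)$ at each fixed frequency. Both vectors have bounded second moments. Along any sequence of choices, a subsequence makes both converge in law, and the two limits agree. This proves (B.5). ∎

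### B.2 Comparison on a cell

Let $(X_i,\omega_i,G_i)$ be independent copies of $(X,\omega,G)$, and define $U_i(u)$ accordingly. Write $[x]_L$ for $x$ clipped to $[-L,L]$.

**Lemma B.4 (Clipping).** *For $Y=X$ or $Y=G$, and $L\ge1$,*
$$\mathbb E\sup_{|u|\le2}\sum_i(|\langle Y_i,u\rangle|-L)_+\le C_\kappa(n+d)L^{-1/3}.$$

*Proof.* Fix $t\ge1$. Let $N_t(x)=\#\{i:|\langle Y_i,x\rangle|>t\}$ and $p(x)=\mathbb P(|\langle Y,x\rangle|>t)\le3\kappa|x|^4/t^4$. The function $F=N_t-2np$ satisfies $\mathbb Ee^{F(x)}\le1$ for each $x$.

Take $z\sim N(0,t^{4/3}I/d)$. By Donsker–Varadhan, for every $|u|\le2$,
$$\mathbb E_zF(u+z)\le2dt^{-4/3}+\log\mathbb E_ze^{F(z)}.$$
The last term does not depend on $u$ and has nonpositive expectation. By symmetry of $z$, we have $\mathbb E_zN_t(u+z)\ge N_t(u)/2$. Also $\mathbb E_zp(u+z)\le C_\kappa t^{-4/3}$. Hence $\mathbb E\sup_uN_t(u)\le C_\kappa(n+d)t^{-4/3}$. Integrate over $t\ge L$. ∎

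**Lemma B.5 (Replacement).** *Fix a Lipschitz function $\ell:\mathbb R\to\mathbb R$. Uniformly over nonempty subsets $A$ of a cell,*
$$\mathbb E\inf_{u\in A}\frac1n\sum_i\ell(\langle X_i,u\rangle)=\mathbb E\inf_{u\in A}\frac1n\sum_i\ell(U_i(u))+o(1).$$

*Proof.* By Lemma B.4, clipping the argument of $\ell$ at a large constant changes both sides by arbitrarily little. After rescaling we may therefore assume $0\le\ell\le1$.

The same lemma gives $\mathbb E\sup_{|u|\le1}\sum_i|\langle Y_i,u\rangle|=O(n)$. So replacing $A$ by an $\varepsilon$-net $A'\subseteq A$ of size at most $(3/\varepsilon)^d$ costs $O(\varepsilon)$.

Next replace the minimum of the sum by the soft minimum $-\beta^{-1}\log\sum_{u\in A'}\exp(-\beta\sum_i\ell(\cdot))$. After division by $n$ this costs at most $d\log(3/\varepsilon)/(\beta n)$, which is small for a large fixed $\beta$.

Now exchange the rows one at a time. Exchanging row $i$ changes the expected soft minimum by
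$$\beta^{-1}\bigl|\mathbb E\log\langle e^{-\beta\ell(\langle X_i,u\rangle)}\rangle_i-\mathbb E\log\langle e^{-\beta\ell(U_i(u))}\rangle_i\bigr|,$$
where $\langle\cdot\rangle_i$ averages over a probability measure on $A'$ determined by the other rows. Approximate the logarithm uniformly on $[e^{-\beta},1]$ by a polynomial. The $r$th power of an average is an average over $r$-tuples from $A'$, to which (B.5) applies. Each exchange therefore costs $o(1)$, uniformly. Sum over $i$ and divide by $n$. ∎

### B.3 Proof of the reduction

Fix a cell meeting $T$. Let $A$ be its intersection with $T$, and pick $u_0\in A$. Put
$$\sigma_k(u)=|\Sigma_k^{1/2}(u-m)|,\qquad V_0=m^\top\Sigma_\omega m+\sigma_\omega(u_0)^2.$$
We have $\sigma_k(u)^2=u^\top\Sigma_ku-m^\top\Sigma_km-2(u-m)^\top\Sigma_km$. So (B.4) gives, uniformly over $u\in A$ and over the classes,
$$\sigma_k(u)=\sigma_k(u_0)+o(1),\qquad V_0=u^\top\Sigma_\omega u+o(1).\tag{B.6}$$

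For fixed $L$, use the Lipschitz loss $\ell_L(x)=\max_{|v|\le L}(2vx-v^2)$, which satisfies $0\le\ell_L(x)\le x^2$. Let
$$\mathcal E=\mathbb E\min_{u\in A}\frac1n\sum_i\ell_L(U_i(u)).$$
Steps 1–3 show that $\mathcal E\ge\Phi_*-C_\kappa L^{-2}-o(1)$, uniformly over cells.

**Step 1: Gaussian comparison.** Condition on $X_1,\dots,X_n$. For $v\in[-L,L]^n$, let $v^{(k)}$ be its restriction to the rows of class $k$. Let $\Delta_k=\Sigma_k^{1/2}(u-m)$. With independent standard Gaussian scalars $\gamma_k,h_i$ and vectors $g_k$, define
$$\mathcal X_{u,v}=\sum_iv_i\langle G_i,u-m\rangle+\sum_k\gamma_k|v^{(k)}||\Delta_k|,$$
$$\mathcal Y_{u,v}=\sum_iv_ih_i\sigma_{\omega_i}(u)+\sum_k|v^{(k)}|\langle g_k,\Delta_k\rangle.$$
The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$$\sum_k\bigl(|\Delta_k||\tilde\Delta_k|-\langle\Delta_k,\tilde\Delta_k\rangle\bigr)\bigl(|v^{(k)}||\tilde v^{(k)}|-\langle v^{(k)},\tilde v^{(k)}\rangle\bigr).$$
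This is nonnegative and vanishes when $u=\tilde u$. Apply Fact A.1 with $\psi=\sum_i(v_i\langle X_i,m\rangle-v_i^2/2)$. The terms involving $\gamma_k$ contribute only $O(L\sqrt n\log^2d)=o(n)$.

Take any $\varphi:\{1,\dots,K\}\to[0,1]$. In the maximum for $\mathcal Y$, choose
$$v_i=\varphi(\omega_i)[\bar U_i]_L,\qquad \bar U_i=\langle X_i,m\rangle+\sigma_{\omega_i}(u_0)h_i.$$
This choice depends neither on $u$ nor on the $g_k$. By (B.6), replacing $\sigma_{\omega_i}(u)$ by $\sigma_{\omega_i}(u_0)$ costs $o(n)$. Since $\mathbb E[\bar U^2\mid\omega]=V_0$ and $\mathbb E\bar U^4\le C_\kappa$,
$$\mathbb E[2v_i\bar U_i-v_i^2]\ge\mathbb E[(2\varphi-\varphi^2)V_0]-C_\kappa L^{-2}.$$

For $Q\succeq0$ define $w_A(Q)=\mathbb E\max_{u\in A}\langle Q^{1/2}g,u\rangle$. Given $v$, the minimum over $u$ of the second sum in $\mathcal Y$ has expectation $-\sqrt n\,w_A(\widehat Q)$, where
$$\widehat Q=\sum_k\hat q_k\Sigma_k,\qquad \hat q_k=|v^{(k)}|^2/n.$$
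Put $Q_\varphi=\mathbb E[\varphi^2V_0\Sigma_\omega]$. Then $\widehat Q\preceq Q_\varphi+\sum_k|\hat q_k-\mathbb E\hat q_k|\Sigma_k$. The last sum has expected trace at most $L^2n^{-1/2}d\log^3d=o(d)$.

Adding an independent Gaussian vector shows that $w_A(Q)\le w_A(Q+Q')\le w_A(Q)+\sqrt{\operatorname{tr}Q'}$ for $Q'\succeq0$. We conclude that, uniformly in $\varphi$,
$$\mathcal E\ge\mathbb E[(2\varphi-\varphi^2)V_0]-\frac{2w_A(Q_\varphi)}{\sqrt n}-C_\kappa L^{-2}-o(1).\tag{B.7}$$

**Step 2: replacing the set by a matrix.** Define
$$\mathcal M=\bigl\{M\succeq0:\ \operatorname{tr}M\le w(T),\ \ M^2\preceq N_0\text{ for some }N_0\in\operatorname{conv}\{uu^\top:u\in A\}\bigr\}.$$
This set is compact. It is convex because squaring is operator convex. We claim that
$$w_A(Q)\le\max_{M\in\mathcal M}\sqrt{\operatorname{tr}M\cdot\operatorname{tr}(MQ)}.\tag{B.8}$$

Let $u=u(g)$ be a measurable maximizer in the definition of $w_A(Q)$. Take the polar decomposition $\mathbb E[ug^\top]=MO$, with $M\succeq0$ and $O$ orthogonal. Then
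$$\operatorname{tr}M=\mathbb E\langle Og,u\rangle\le w(T),\qquad \mathbb Euu^\top-M^2=\mathbb E(u-MOg)(u-MOg)^\top\succeq0.$$
So $M\in\mathcal M$. Moreover $w_A(Q)=\operatorname{tr}(Q^{1/2}MO)$, and Cauchy–Schwarz gives (B.8).

Write $H_M=\operatorname{tr}(M\Sigma_\omega)/\sqrt d$ and $R_M=\mathbb EH_M=\operatorname{tr}M/\sqrt d$. By (B.8) and the arithmetic–geometric mean inequality, for each $\nu>0$ the first two terms on the right of (B.7) are at least
$$\min_{M\in\mathcal M}\Bigl\{\mathbb E[(2\varphi-\varphi^2)V_0]-\nu^{-1}\mathbb E[\varphi^2V_0H_M]-\nu R_M\frac dn\Bigr\}.$$
The expression in braces is jointly concave in $(\varphi,\nu)$ and affine in $M$. Sion's theorem lets us exchange the supremum over $(\varphi,\nu)$ with the minimum. With $c=1/\nu$, the best choice is $\varphi=1/(1+cH_M)$. Hence some $M\in\mathcal M$ satisfies
$$\mathcal E\ge\sup_{c>0}\Bigl\{\mathbb E\frac{V_0}{1+cH_M}-\frac{R_Md}{nc}\Bigr\}-C_\kappa L^{-2}-o(1).\tag{B.9}$$
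Let $N_0$ be the matrix associated with $M$. By (B.6), we may replace $V_0$ in (B.9) by $V=\operatorname{tr}(N_0\Sigma_\omega)$.

**Step 3: passing to a profile.** Take any sequence of cells and matrices along which the supremum in (B.9) converges, with limit $\Phi_0$. We show that $\Phi_0\ge\Phi_*$.

Fix $\varepsilon\in(0,1)$. For $1\le j\le\varepsilon^{-2}$, let $\mu_j=j\varepsilon$, and let $P_j$ be the spectral projection of $\sqrt d\,M$ on $[\mu_j,\mu_j+\varepsilon)$. Put $M'=d^{-1/2}\sum_j\mu_jP_j$. Then $M'\preceq M$ and $M'^2\preceq M^2$. Since $\operatorname{tr}M^2\le1$, we also have $\mathbb E(H_M-H_{M'})\le2\varepsilon$.

Omitting zero projections, set
$$N=N_0-M'^2\succeq0,\qquad y=\operatorname{tr}(N\Sigma_\omega),\qquad f_j=\frac{\operatorname{tr}P_j}d,\qquad W_j=\frac{\operatorname{tr}(P_j\Sigma_\omega)}{\operatorname{tr}P_j}.$$
Then (P1) holds, $V=y+\sum_jf_j\mu_j^2W_j$, and $H_{M'}=\sum_jf_j\mu_jW_j$.

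By (B.3) all these variables have bounded second moments. Along a subsequence the $f_j$ converge, and $(y,(W_j))$ converges in law, with convergence of means. Discard the indices with $f_j\to0$. The limit satisfies (P1) and has $R^2\le\rho$.

To check (P2), let $Z=\sum_jc_jW_j$ over the retained indices, with $c_j\ge0$. Put $\widetilde Z=\sum_jc_j|P_jX|^2/\operatorname{tr}P_j$ and $Y=X^\top NX$. By (B.2), $\widetilde Z-Z\to0$ in probability. Also $\mathbb E[Y\mid\omega]=y$.

Let $e$ be a randomly chosen eigenvector of $N$, scaled so that $|e|^2=\operatorname{tr}N$ and $\mathbb Eee^\top=N$. Let $z\sim N(0,\sum_jc_jP_j/\operatorname{tr}P_j)$, with $X,e,z$ independent. The retained projections have ranks tending to infinity, so
$$\mathbb E[Y^2+6Y\widetilde Z+3\widetilde Z^2]\le\mathbb E\langle X,e+z\rangle^4\le\kappa\,\mathbb E|e+z|^4=\kappa(\mathbb Ey+\mathbb EZ)^2+o(1).$$
On the left, first truncate $\widetilde Z$ at a fixed level. Then replace it by the same truncation of $Z$, at cost $o(1)$. Then replace $Y$ by $y$, using Jensen's inequality conditionally on $\omega$. Pass to the limit by Fatou's lemma and remove the truncation. This proves (P2), so the limit is a profile. Let $\Phi$ be its value.

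For $\Lambda\ge1$, restricting (2.1) to $c\in[1/\Lambda,\Lambda]$ loses at most $(\kappa+1/\delta)/\Lambda$. This follows from $\mathbb E[VH]\le\kappa$ for small $c$, and from $R\le1$ for large $c$. On that interval, replacing $M$ by $M'$ changes the first term of (B.9) by at most
$$\mathbb E\bigl[V\min\{1,\Lambda(H_M-H_{M'})\}\bigr]\le\sqrt{2\kappa\Lambda\varepsilon}.$$
It changes the second term by at most $2\varepsilon\Lambda d/n$. Therefore
$$\Phi_*\le\Phi\le\Phi_0+\frac{\kappa+1/\delta}\Lambda+\sqrt{2\kappa\Lambda\varepsilon}+\frac{2\varepsilon\Lambda}\delta.$$
Let $\varepsilon\to0$ and then $\Lambda\to\infty$.

**Step 4: all cells at once.** Choose $L$ large. By Lemma B.4, choose $L'$ so large that replacing $\ell_L(x)$ by $\ell(x)=\ell_L([x]_{L'})$ has a small effect on the expected minimum. Steps 1–3 and Lemma B.5 then give, for large $d$ and every cell meeting $T$,
$$\mathbb E\min_{u\in A}\frac1n\sum_i\ell(\langle X_i,u\rangle)\ge\Phi_*-\eta/2.$$
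We have $0\le\ell(x)\le\min\{x^2,L'^2\}$. By McDiarmid's inequality, the minimum falls below $\Phi_*-\eta$ with probability at most $\exp(-\eta^2n/(2L'^4))$. A union bound over the $e^{o(d)}$ cells proves Theorem 4.1. ∎

### B.4 The certificates

Profiles with $R=0$ have value one, so fix a profile with $R>0$. Put
$$W=\frac1R\sum_jf_j\mu_jW_j,\qquad S=\frac1R\sum_jf_j\mu_jW_j^2,\qquad Z_0=V-y.$$
The weights $f_j\mu_j/R$ sum to one. Hence $\mathbb EW=\mathbb EV=1$ and $S\ge W^2$. Substituting $\theta=cR$ gives
$$\Phi=\sup_{\theta>0}\Bigl\{\mathbb E\frac V{1+\theta W}-\frac{R^2}{\delta\theta}\Bigr\}.\tag{B.10}$$

**Lemma B.6 (The quadratic certificate).** *Every profile satisfies*
$$\Phi\ge\Bigl(1-\sqrt{\min\{B(\kappa)R^2,\ \kappa/3\}/\delta}\Bigr)_+^2.$$

*Proof.* Suppose $\mathbb Ey>0$, and let $\hat y=y/\mathbb Ey$. For $t>0$, apply (P2) with $Z=t(\mathbb Ey)W$:
$$\mathbb E(\hat y-\sqrt3tW)^2+(6+2\sqrt3)t\,\mathbb E[\hat yW]\le\kappa(1+t)^2.$$
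The first term is at least $(1-\sqrt3t)^2$. Therefore
$$(6+2\sqrt3)\,\mathbb E[\hat yW]\le\frac{\kappa-1}t+(\kappa-3)t+2\kappa+2\sqrt3.$$
Taking the infimum over $t$ gives $\mathbb E[yW]\le B\,\mathbb Ey$. This is also true when $\mathbb Ey=0$.

Scaling $Z$ to infinity in (P2) gives $3\,\mathbb EZ^2\le\kappa(\mathbb EZ)^2$. Let $x=\mathbb EZ_0\in[R^2,1]$. Cauchy–Schwarz gives $\mathbb E[Z_0W]\le x\kappa/3$, and so
$$\mathbb E[VW]\le(1-x)B+x\kappa/3.$$
By (2.2), $\kappa/3\le B\le2\kappa/3$. Hence $\mathbb E[VW]\le B$ and $R^2\,\mathbb E[VW]\le x(2-x)\kappa/3\le\kappa/3$.

Jensen's inequality for the probability measure $V\,d\mathbb P$ gives $\mathbb E[V/(1+\theta W)]\ge1/(1+\theta\,\mathbb E[VW])$. Optimizing $\theta$ in (B.10) yields $\Phi\ge(1-\sqrt{R^2\mathbb E[VW]/\delta})_+^2$. ∎

Together with Theorem 4.1, this proves the lower bounds in Theorems 3.2 and 3.3; for the latter take $T=S^{d-1}$. It also proves Theorem 3.1(1) when $\kappa=3$.

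**Lemma B.7 (The cubic certificate).** *Let $\kappa>3$, and consider a profile with $R^2=\rho\in(0,1]$. For $0<\varepsilon\le1$,*
$$\mathbb E\frac V{W+\varepsilon}\ge\frac\rho{\delta_*(\rho,\kappa)}-C_\kappa\varepsilon.$$

*Proof.* *Parameters.* Put
$$b=\max\Bigl\{\frac{1-\rho}{\tau_\kappa},\frac{(\sqrt\alpha+\sqrt\rho)^2}q\Bigr\},\qquad\tau=\frac{1-\rho}b,\qquad t=b-\rho,\qquad\gamma=\frac{qb(1-\tau)^2}4-\rho.$$
Since $\alpha-\rho=q(1-\rho)$, we have $\tau=\min\{\tau_\kappa,\tau_\rho\}$. All four parameters are bounded in terms of $\kappa$ alone.

In Regime II, $\tau=\tau_\rho$ and $\gamma=0$. In Regime I, $b$ is at least its Regime II value and $\tau\le\tau_\rho$, so $\gamma\ge0$. Also $b\ge(\alpha+3\rho)/q\ge1+2\rho$. Thus
$$0\le\gamma\le t,\qquad t\ge1+\rho\ge2\sqrt\rho.\tag{B.11}$$

*Compressing the blocks.* Apply (P2) with $Z=Z_0+tW_j$ and average with the weights $f_j\mu_j/R$. This gives
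$$\mathbb E\mathcal P\le\kappa(1+t)^2,\qquad\text{where }\ \mathcal P=3(V+tW)^2-2y^2+3t^2(S-W^2)\ge0.\tag{B.12}$$
Hölder's inequality and $\sum_jf_j\le1$ give
$$\Bigl(\sum_jf_j\mu_jW_j\Bigr)^3\le\Bigl(\sum_jf_j\mu_j^2W_j\Bigr)\Bigl(\sum_jf_j\mu_jW_j^2\Bigr),$$
that is, $Z_0S\ge\rho W^3$. On the event $W>0$, put $x=V/W$ and $\pi=W^2/S\in(0,1]$. Then $0\le y/W\le x-\rho\pi$. Therefore $x\ge\rho\pi$ and $\mathcal P\ge W^2P(x,\pi)$, where
$$P(x,\pi)=3(x+t)^2-2(x-\rho\pi)^2+3t^2(1/\pi-1).$$

*The identity.* With $\zeta=x-\rho$, we have $P(x,1)=\zeta^2+6b\zeta+3b^2$. Expansion verifies
$$\Bigl(\zeta+\frac{qb(1-\tau)^2}4\Bigr)(\zeta^2+6b\zeta+3b^2)=\zeta(\zeta-\sqrt3\tau b)^2+\frac{qb}4\bigl[(1+2\sqrt3+\tau)\zeta+\sqrt3(1-\tau)b\bigr]^2.$$
Let $\lambda(x)=\lambda_1x+\lambda_0$ be $\sqrt{qb/4}$ times the bracket, and let $x_1=\rho+\sqrt3(1-\rho)\in[1,\sqrt3]$. The identity reads
$$(x+\gamma)P(x,1)=(x-\rho)(x-x_1)^2+\lambda(x)^2.$$

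*The pointwise inequality.* We claim that
$$(x+\gamma)P(x,\pi)\ge\lambda(x)^2\qquad\text{for }0<\pi\le1,\ x\ge\rho\pi.\tag{B.13}$$
Write
$$D=P(x,\pi)-P(x,1)=(1-\pi)\bigl[3t^2/\pi-2\rho(2x-\rho-\rho\pi)\bigr].$$
We must show that $(x-\rho)(x-x_1)^2+(x+\gamma)D\ge0$. There are three cases.

- If $x<\rho$, then $1/\pi\ge\rho/x$. By (B.11),
$$D\ge(1/\pi-1)(3t^2-2\rho^2)\ge3(\rho-x)/x.$$
Hence $(x+\gamma)D\ge3(\rho-x)\ge(\rho-x)(x-x_1)^2$.
- If $\rho\le x\le3t^2/(4\rho)$, both terms are nonnegative.
- If $x>3t^2/(4\rho)$, then (B.11) gives $x>3$ and $x\ge t\ge\gamma$. Moreover,
$$-D\le(1-\pi)\Bigl(4\rho x-\frac{3t^2}\pi\Bigr)\le(2\sqrt{\rho x}-\sqrt3t)^2\le4(\sqrt x-\sqrt3)^2\le\frac{(x-3)^2}3.$$
Since $x+\gamma\le2x\le3(x-1)$, we get $-(x+\gamma)D\le(x-1)(x-3)^2\le(x-\rho)(x-x_1)^2$.

This proves (B.13).

*Integration.* From (B.13),
$$\Bigl(\frac V{W+\varepsilon}+\gamma\Bigr)\mathcal P\ge\Bigl(\frac W{W+\varepsilon}\Bigr)^2(\lambda_1V+\lambda_0W)^2.$$
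This also holds when $W=0$. Let $E_\varepsilon=\mathbb E[V/(W+\varepsilon)]$. Cauchy–Schwarz and (B.12) give
$$(1+t)\sqrt{\kappa(E_\varepsilon+\gamma)}\ge\lambda(1)-\varepsilon(|\lambda_1|E_\varepsilon+|\lambda_0|).$$
Here $1+t=b(1+\tau)$ and $\lambda(1)=\sqrt{qb/4}\;b(1+\tau)(\sqrt3+\tau)$. Define
$$\Gamma=\frac{\lambda(1)^2}{\kappa(1+t)^2}-\gamma=\rho+\frac{qb}4\Bigl[\frac{(\sqrt3+\tau)^2}\kappa-(1-\tau)^2\Bigr].$$
Either $E_\varepsilon\ge\Gamma$, or $E_\varepsilon$ is bounded in terms of $\kappa$. In both cases $E_\varepsilon\ge\Gamma-C_\kappa\varepsilon$.

*The value.* In Regime I, (2.2) shows that the last bracket equals $2(1+\sqrt3)\tau(1-\tau)/(\sqrt3-\tau)$. Since $q(1+\sqrt3)=2\sqrt3$ and $b\tau=1-\rho$, we get $\Gamma=\rho+(1-\rho)/B(\kappa)$.

In Regime II, $\gamma=0$ and
$$\Gamma=\frac{qb(\sqrt3+\tau_\rho)^2}{4\kappa}=\frac{\bigl((\sqrt3+1)\sqrt\alpha+(\sqrt3-1)\sqrt\rho\bigr)^2}{4\kappa}.$$
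In both regimes $\Gamma=\rho/\delta_*$. ∎

On the curve $\kappa=\kappa_c(\rho)$ both computations apply, so (1.1) and (1.2) agree there. At its endpoint $(\rho,\kappa)=(1,3)$ both equal one. Each formula increases with $\rho$ and satisfies $\rho/\delta_*\ge1/\kappa$.

**Proof of Theorem 3.1(1) for $\kappa>3$.** Consider a profile with $0<R^2=\rho'\le\rho$. Take $\theta=1/\varepsilon$ in (B.10) and apply Lemma B.7 at $\rho'$:
$$\Phi\ge\varepsilon\Bigl[\frac{\rho'}{\delta_*(\rho',\kappa)}-\frac{\rho'}\delta-C_\kappa\varepsilon\Bigr]\ge\varepsilon\Bigl[\frac1\kappa\Bigl(1-\frac{\delta_*(\rho,\kappa)}\delta\Bigr)-C_\kappa\varepsilon\Bigr].$$
For small $\varepsilon$ this is a positive constant independent of the profile. So $\Phi_*>0$, and Theorem 4.1 applies. ∎

### B.5 The witnesses

**The coupled design.** Let $\tau=\tau_\kappa$, $B=B(\kappa)$ and $a=\sqrt3B$. Let $\xi$ equal each of $\pm\sqrt a$ with probability $1/(2a)$, and zero otherwise. With an independent $g\sim N(0,I_{d-1})$, put
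$$W=(1-\tau)B+\frac{\tau\xi^2}{\sqrt3},\qquad X^{(\kappa)}=(\xi,\sqrt Wg).$$
Then $W=B$ whenever $\xi\ne0$. By (2.2),
$$\mathbb E\xi^2=\mathbb EW=1,\qquad\mathbb E\xi^4=a,\qquad\mathbb E[\xi^2W]=B,\qquad\mathbb EW^2=B(1-\tau+\tau/\sqrt3).$$
The same substitution gives
$$\kappa-a=\frac{(\sqrt3-1)(\sqrt3-\tau)}{1-\tau^2}>0,\qquad3B-\kappa=\tau(\kappa-a),\qquad\kappa-3\,\mathbb EW^2=\tau^2(\kappa-a).$$
Consequently
$$\kappa|u|^4-\mathbb E\langle X^{(\kappa)},u\rangle^4=(\kappa-a)(u_1^2-\tau|u'|^2)^2.$$
So $X^{(\kappa)}$ is a symmetric certifiable member of $\mathcal C_d(\kappa)$.

Suppose $\delta<1$. Write $\mathbf X=[\boldsymbol\xi,\mathbf D\mathbf G]$, where $\mathbf D=\operatorname{diag}(\sqrt{W_i})$ and $\mathbf G$ is standard Gaussian of size $n\times(d-1)$. Let $z$ be the least-norm solution of $\mathbf Gz=-\boldsymbol\xi/\sqrt B$. Since $\mathbf D\boldsymbol\xi=\sqrt B\,\boldsymbol\xi$, we have $\mathbf X(1,\beta z)=(1-\beta)\boldsymbol\xi$ for every $\beta$. By Fact A.3 and $|\boldsymbol\xi|^2/n\to1$,
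$$|z|^2\to\frac\delta{B(1-\delta)}\quad\text{in probability}.\tag{B.14}$$

**Proof of Theorem 3.1(2).** The kernel vector $(1,z)$ points into the interior of $T_\rho$ exactly when $(1-\rho)|z|^2<\rho$. By (B.14), this has probability tending to one if $\delta<\rho B/(1-\rho+\rho B)$. That settles Regime I.

In Regime II, let $\kappa'=\kappa_c(\rho)$. Take $X=\sqrt{\kappa/\kappa'}\,X^{(\kappa')}$ with probability $\kappa'/\kappa$, and $X=0$ otherwise. This law is isotropic, symmetric and certifiable with kurtosis bound $\kappa$. The number of retained rows, divided by $d$, tends to $\delta\kappa'/\kappa$. Since (1.2) is linear in $\kappa$, this limit is below $\delta_*(\rho,\kappa')$. The Regime I argument applies to the retained rows. ∎

**Sharpness in Theorem 3.2.** Take $\beta=\min\{1,\sqrt\rho/|z|\}$. The vector $(1,\beta z)$ has norm at least one and points into $T_\rho$. Hence $s(T_\rho)\le(1-\beta)|\boldsymbol\xi|$, and (B.14) gives the claim. ∎

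**Sharpness in Theorem 3.3.** Take $X=\sqrt{\kappa/3}\,g$ with probability $3/\kappa$, and $X=0$ otherwise. Apply Fact A.3 to the nonzero rows. ∎

**Proof of Proposition 3.4.** Take $X$ from Fact A.4. The matrix $\mathbf X$ has at most $(8d^2)^n$ possible values. For each of them, let $\Pi$ be the projection onto its row space. Since $\operatorname{tr}\Pi\le n$, some coordinate vector satisfies $|\Pi e_j|^2\le n/d$. The unit vector along $e_j-\Pi e_j$ lies in the kernel and is within $\sqrt{2n/d}$ of $e_j$.

Let $T$ consist of one such vector for each possible matrix. Then $\ker\mathbf X$ always meets $T$, and
$$w(T)\le\sqrt{2\log d}+\sqrt{2n/d}\,\sqrt{2n\log(8d^2)}.$$
Squaring gives the stated bound. ∎

## C A worked instance: $\kappa=4$

Here $\tau_\kappa=1/\sqrt3$ and $B=1+1/\sqrt3$. The coupled design has
$$(\xi^2,W)=\begin{cases}(1+\sqrt3,\ 1+1/\sqrt3)&\text{with probability }1/(1+\sqrt3),\\ (0,\ 2/3)&\text{otherwise.}\end{cases}$$
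Its kurtosis certificate is
$$4|u|^4-\mathbb E\langle X,u\rangle^4=(3-\sqrt3)\bigl(u_1^2-|u'|^2/\sqrt3\bigr)^2.$$

At $\rho=1/20$ we have $\kappa_c\approx4.60$, so Regime I applies. Gaussian rows escape the cap at $n\approx0.05\,d$, and erased Gaussian rows at $n\approx0.0667\,d$. The coupled design needs $n\approx0.0767\,d$. By Theorem 3.1, no law in $\mathcal C_d(4)$ needs asymptotically more on any set of that width.
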